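# Tight NP-Hardness for Ordering Known Rules When an α Fraction of the Covering Rules Is Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule-based text mining systems settle conflicts between rules by placing them in a decision list. Chakravarthy et al. (2008) studied the problem of finding the most accurate ordering of a given rule set. They gave a greedy α-approximation for the case (α-MaxDL) where at least an α fraction of the rules covering each instance is correct. We determine how far this guarantee can be improved, for every fixed rational α in (0,1). Unless P = NP, the best polynomial-time ratio is α in general, and max(α, 1/q) with q annotations. If some annotation accounts for at least a fixed rational share σ of the instances, the best ratio is an explicit function Φ(α,σ), which can exceed both α and σ. A class-weighted greedy algorithm attains this ratio. Wherever it exceeds max(α,σ), the three earlier scoring functions do not. The hardness holds even when an almost perfect list exists.

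## 1 Introduction

Named entity annotators and text classifiers are often built from rules written by domain experts. Several rules may cover an instance and disagree about its annotation. A *decision list* (Rivest, 1987) orders the rules and lets the first covering rule decide.

Chakravarthy et al. (2008) formalized the choice of an ordering as the MaxDL problem. They showed that with $n$ rules it is NP-hard to approximate within $n^{1-\epsilon}$. They also identified a natural assumption on the quality of the rules: for every instance, at least an α fraction of the covering rules is correct. Under this assumption their weighted precision heuristic is an α-approximation. They noted that this special case remains NP-hard to solve exactly, but gave no bound on its approximability.

In this paper, we find the best ratio for α-MaxDL. Text collections usually have very unequal classes, so we also allow the assumption that some annotation has frequency at least σ. For fixed rationals $\alpha,\sigma\in(0,1)$, define

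$$
\Phi(\alpha,\sigma)=
\begin{cases}
\dfrac{\alpha^2-2\alpha(1-\alpha)\sqrt{\sigma(1-\sigma)}}{2\alpha-1} & \text{if } \dfrac12<\sigma<\dfrac{\alpha^2}{\alpha^2+(1-\alpha)^2},\\[3mm]
\max(\alpha,\sigma) & \text{otherwise.}
\end{cases}
$$

We give a greedy algorithm whose accuracy under these assumptions is at least Φ(α,σ). For every fixed $\epsilon>0$, we show that reaching $\Phi(\alpha,\sigma)+\epsilon$ is NP-hard. This holds even with $\lceil 1/\sigma\rceil$ annotations, and even when some list has accuracy $1-\epsilon$.

Thus the ratio α is optimal for α-MaxDL unless P = NP, but unequal classes allow a real gain. For α = σ = 0.9, the earlier heuristics can err on nearly 10% of the instances. Ours errs on at most 5.5%, and guaranteeing any smaller constant is NP-hard.

Two special cases of the hardness follow from earlier work. Feldman et al. (2012) proved that it is NP-hard to find a two-class Boolean decision list of accuracy $1/2+\epsilon$ when one of accuracy $1-\epsilon$ exists. After padding with rules that cover everything, this gives the case of two annotations and α < 1/2. Guruswami et al. (2011) proved, under the Unique Games Conjecture, that a random ordering is optimal for every ordering constraint problem of bounded arity. The constraint "$x$ comes first among $k$ variables" gives the case α = 1/k, with a separate annotation for every rule. A proof of that conjecture has since been announced (OpenAI, 2026), but we do not use it.

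Neither result addresses a fixed number of annotations with mostly correct rules, or the effect of class frequencies. In this setting the rules that predict one annotation form a known group. An algorithm can exploit these groups, and a random ordering is in general not optimal.

Our hardness proof has two parts. First we construct inputs on which no list does noticeably better than Φ. Then we hide an almost perfect list inside any given input, while preserving both assumptions. The hiding step adapts known ideas. It uses the multi-prover consistency test of Feige (1998), which Feldman (2006) applied to learning monomials. From Feldman et al. (2012) it takes correlated coordinates, independent noise, and decoding from the leading coordinates. Our version loses only polynomial factors. This lets us also rule out an improvement by $2^{-(\log \text{size})^{1-\gamma}}$, unless NP has randomized quasi-polynomial algorithms.

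We fix notation in §2, prove the hardness results in §3, and give the algorithm in §4. We compare it with the earlier heuristics in §5 and conclude in §6. The appendix treats inputs in which all class frequencies are prescribed.

## 2 Problem Definition and Notations

**The α-MaxDL Problem:** An input $\mathcal I$ has $m$ instances, $n$ rules and annotations $[q]=\{1,\dots,q\}$. Each instance $t$ has an actual annotation $A(t)$. Each rule covers a set of instances and predicts one annotation. A decision list is an ordering of the rules. An instance is *happy* if the first rule covering it predicts its actual annotation. The *accuracy* of a list is the fraction of happy instances, and $\mathrm{opt}(\mathcal I)$ is the largest accuracy. An algorithm has ratio $c$ if it always reaches accuracy $c\cdot\mathrm{opt}(\mathcal I)$.

Let $\mathtt{Rules}_t$ be the set of rules covering $t$. It splits into the correct rules $\mathtt{Rules}_t^+$ and the incorrect rules $\mathtt{Rules}_t^-$. The *happiness quotient* of $t$ is
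$$h(t)=|\mathtt{Rules}_t^+|/|\mathtt{Rules}_t|.$$
In an *α-input*, every instance is covered and has $h(t)\ge\alpha$. The α-MaxDL problem asks for the most accurate list for an α-input.

The *frequency vector* π records the fraction $\pi_a$ of instances with annotation $a$. An *(α,σ)-input* is an α-input with $\max_a\pi_a\ge\sigma$.

**Notations:** Throughout, α and σ are fixed rationals in (0,1), and
$$\beta=1-\alpha,\qquad \rho=\alpha/\beta,\qquad \lambda=\sqrt{\sigma/(1-\sigma)}.$$
Constants in $O(\cdot)$ may depend on α, σ and $q$. A *default rule* covers every instance.

We often specify an input by the distribution of $(A(t),\mathtt{Rules}_t)$ for a random instance. Any such distribution with rational probabilities can be realized by repeating instances. We use three facts.

* **(F1)** Adding copies of rules does not change opt.
* **(F2)** Changing the distribution by η in total variation changes the accuracy of each list by at most η.
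* **(F3)** Suppose every instance has a correct rule. Add new rules so that the set of new rules covering $t$ is independent of $(A(t),\mathtt{Rules}_t)$. Then opt does not increase.

For (F3), condition on the set of new covering rules, which then act as default rules. Suppose the first of them in the list predicts $b$. Replace it by all original rules predicting $b$ that have not yet appeared. Every instance that it made happy is still happy.

We allow two rules to cover the same set, but our hardness results do not depend on this. Every annotation occurs in our hard inputs. Replace each instance by $Hn$ copies. For each original instance, add $n$ new ones with the same annotation, each covered by a single correct rule, so that every rule receives at least one. The covered sets are now distinct. Both assumptions are preserved, and each accuracy changes by at most $1/H$.

The following description of Φ is used for both bounds.

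**Lemma 1** *We have $\Phi(\alpha,\sigma)=\max_{0\le r\le1}f(r)$, where*
$$f(r)=\sigma\frac{\rho}{\rho+r}+(1-\sigma)\frac{\rho r}{1+\rho r}.$$
*If $1\le\lambda<\rho$, the maximum is attained at $r=(\rho-\lambda)/(\rho\lambda-1)$ and equals*
$$F(\rho,\lambda)=\frac{\rho}{\rho^2-1}\Big(\rho-\frac{2\lambda}{1+\lambda^2}\Big).$$
*Otherwise it is attained at 0 or 1. On the region $\rho\ge1$, Φ is 1-Lipschitz in each of ρ and λ.*

**Proof:** We have $f(0)=\sigma$ and $f(1)=\alpha$. The derivative $f'(r)$ has the sign of $\frac{\rho+r}{1+\rho r}-\lambda$, and this fraction moves monotonically from ρ to 1.

If $\rho\le1$, the fraction is nondecreasing, so the maximum is at an endpoint. If $\rho>1$ and $\lambda\notin(1,\rho)$, then $f$ is monotone. In both cases the maximum is $\max(\alpha,\sigma)$. For $\lambda=1<\rho$ it is $f(1)=F(\rho,1)$.

The remaining case $1<\lambda<\rho$ is the first case in the definition of Φ. Here $f$ increases strictly up to the stated $r$ and then decreases strictly. Substitution gives $F(\rho,\lambda)$. This equals Φ because $\lambda/(1+\lambda^2)=\sqrt{\sigma(1-\sigma)}$ and $\alpha^2-\beta^2=2\alpha-1$.

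Finally, for $\rho\ge1$ the derivatives $\partial f/\partial\rho$, $\partial f/\partial\sigma$ and $d\sigma/d\lambda$ are at most 1 in absolute value. Taking a maximum over $r$ preserves the Lipschitz bounds. □

## 3 NP-Hardness and Inapproximability

In this section, we prove the following theorem.

**Theorem 1** *Fix an integer $q\ge1/\sigma$ and $\epsilon>0$. Given an (α,σ)-input with at most $q$ annotations, it is NP-hard to distinguish $\mathrm{opt}\ge1-\epsilon$ from $\mathrm{opt}\le\Phi(\alpha,\sigma)+\epsilon$.*

Unless P = NP, the value $1-\epsilon$ cannot be replaced by 1, since the procedure of Rivest (1987) finds a perfect list whenever one exists.

### 3.1 Inputs with No Good List

Take integers $s\ge2$, $K\ge0$ and $g_1,\dots,g_s\ge1$. Let $G=\sum_a g_a$ and $N\ge G+K$. Choose $C$ so that the numbers $\pi_a=Cg_a/(K+g_a)$ sum to 1.

The *pool input* $\mathcal P$ has, for each $b\in[s]$, a pool of $N$ rules predicting $b$. A random instance has annotation $a$ with probability $\pi_a$. It is covered by a set of $K+g_a$ rules from pool $a$, and by a set of $g_b$ rules from each other pool $b$. These sets are chosen uniformly and independently.

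**Lemma 2** $\displaystyle \mathrm{opt}(\mathcal P)\le\frac{CG}{G+K}+\frac{(G+K)^2}{N}.$

**Proof:** Draw the covering rules with replacement instead. This changes the distribution by at most the probability of a repeated draw, which is at most $(G+K)^2/N$. It suffices to show that every list now has accuracy at most $CG/(G+K)$.

If $K=0$, the annotation is uniform and independent of the draws, so the accuracy is $1/s=C$.

Let $K\ge1$ and fix a list. Give each draw an independent time, uniform in $[i-1,i]$ if the rule drawn has position $i$. An instance with annotation $a$ is happy exactly when its earliest draw is from pool $a$.

Let $z_b(\tau)$ be the probability that a draw from pool $b$ has time greater than τ. This function is continuous, piecewise linear and nonincreasing from 1 to 0. Put
$$P=\prod_b z_b^{g_b},\qquad y=\frac1G\sum_b g_bz_b^K .$$
The accuracy of the list is
$$
\sum_a\pi_a(K+g_a)\int(-z_a')\,z_a^{K+g_a-1}\prod_{b\ne a}z_b^{g_b}\,d\tau
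= C\int P\sum_a g_az_a^{K-1}(-z_a')\,d\tau
=\frac{CG}{K}\int P\,(-y')\,d\tau .
$$
The weighted inequality of arithmetic and geometric means gives $P\le y^{G/K}$. Since $y$ is nonincreasing from 1 to 0, the accuracy is at most
$$\frac{CG}{K}\int_0^1y^{G/K}\,dy=\frac{CG}{G+K}.\qquad\square$$

**Lemma 3** *Let $q\ge1/\sigma$. For every integer $M\ge2$ there is an (α,σ)-input $\mathcal J_M$ with at most $q$ annotations and*
$$\mathrm{opt}(\mathcal J_M)\le\Phi(\alpha,\sigma)+O(1/M).$$
*Its frequency vector is rational and independent of $M$, and equals $(\sigma,1-\sigma)$ if $\sigma\ge1/2$. It has $M^{O(1)}$ rules, and an instance with a given annotation can be sampled in expected time $M^{O(1)}$.*

**Proof:** Whenever we use a pool input, we take $N=M(G+K)^2$. There are four cases.

*Case 1: $\alpha\le1/2\le\sigma$.* Use frequencies $(\sigma,1-\sigma)$ and one default rule for each annotation. Then $h(t)=1/2$ and $\mathrm{opt}=\sigma=\Phi(\alpha,\sigma)$.

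*Case 2: $\alpha>1/2$ and $\sigma\ge1/2$.* Here $\rho>1$ and $\lambda\ge1$. Let $\rho_0=\max(\rho,\lambda)$. Replacing ρ by $\rho_0$ leaves Φ unchanged, because $\Phi=\sigma$ whenever $1<\rho\le\lambda$. Put
$$i=\lceil M\rho_0\rceil+1,\qquad j=\lceil M\lambda\rceil,\qquad \rho'=i/M,\qquad\lambda'=j/M,$$
so that $1\le\lambda'<\rho'$. Take the pool input with $s=2$ and
$$K=(i-j)(ij-M^2),\qquad g_1=j(ij-M^2),\qquad g_2=M^2(i-j).$$
The numbers $x_a=1+K/g_a$ are $x_1=\rho'/\lambda'$ and $x_2=\rho'\lambda'$. Hence $\pi_1/\pi_2=\lambda'^2$, and by Lemma 1,
$$\frac{CG}{G+K}=\frac{x_1x_2}{x_1+x_2}\cdot\frac{x_1+x_2-2}{x_1x_2-1}=F(\rho',\lambda')\le\Phi(\alpha,\sigma)+O(1/M).$$

Now replace each rule of pool 1 by $ig_2$ copies, and each rule of pool 2 by $M(K+g_1)$ copies. The ratio of correct to incorrect covering rules becomes $i/M=\rho'$ for annotation 1. For annotation 2 it becomes $x_1x_2/\rho'=\rho'$. As $\rho'\ge\rho$, this is an α-input.

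Finally, reweight the two classes to the frequencies $(\sigma,1-\sigma)$. This preserves every happiness quotient and moves the distribution by $O(1/M)$. Lemma 2, (F1) and (F2) give the bound.

*Case 3: $\sigma<1/2\le\alpha$.* Here $\Phi(\alpha,\sigma)=\alpha=\Phi(\alpha,1/2)$, so we use the input for $(\alpha,1/2)$.

*Case 4: $\alpha,\sigma<1/2$.* Let $\theta=\max(\alpha,\sigma)=\Phi(\alpha,\sigma)$, so that $1/q\le\theta<1/2$. Put $s=q-1\ge2$ and write $\theta'=\theta/(1-\theta)=i/j$ with positive integers $i,j$. Then $1/s\le\theta'<1$.

Take the pool input $\mathcal P$ with $K=si-j$ and all $g_b=j-i$. Each instance has $(s-1)j$ covering rules, of which $(s-1)i$ are correct. Also $CG/(G+K)=\theta'$, so $\mathrm{opt}(\mathcal P)\le\theta'+1/M$.

To form $\mathcal J_M$, draw an instance of $\mathcal P$. Independently with probability θ, change its annotation to $q$ while keeping its covering rules. Add $(s-1)i$ default rules predicting $q$. Every instance now has $h(t)=i/(i+j)=\theta$, and annotation $q$ has frequency θ.

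Given a list, consider the prefix before its first default rule. Suppose that on $\mathcal P$ this prefix makes a fraction $p$ happy and leaves a fraction $u$ uncovered. Appending the other rules of $\mathcal P$ in random order gives expected accuracy $p+\theta'u$ on $\mathcal P$. Thus $p+\theta'u\le\theta'+1/M$. The accuracy of the given list on $\mathcal J_M$ is
$$(1-\theta)p+\theta u=(1-\theta)(p+\theta'u)\le\theta+1/M.$$

In every case all integer parameters are $M^{O(1)}$, which gives the claims about size and sampling. □

### 3.2 Hiding a Good List

We reduce from Label Cover. A *game* Γ consists of a bipartite multigraph $(U,V,E)$, an alphabet Σ, and a map $\phi_e:\Sigma\to\Sigma$ for each edge. A labeling $\Lambda:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\phi_e(\Lambda(v))=\Lambda(u)$. The *value* of Γ is the largest fraction of edges satisfied by a labeling. We use the following consequence of the PCP theorem and parallel repetition.

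**Fact** (Arora and Safra, 1998; Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity) *For each integer $\kappa\ge1$, a 3SAT formula of size ν can be converted in time $\nu^{O(\kappa)}$ into a game with $|\Sigma|\le2^{O(\kappa)}$ in which all vertices of $U$ have the same degree. The value is 1 if the formula is satisfiable, and at most $2^{-\kappa}$ otherwise.*

We turn a game into a set of rules. If the game has value 1, some of these rules reveal the actual annotation. If it has small value, then in every ordering the first covering rule reveals almost nothing.

**Lemma 4** *Given such a game and integers $q$ and $M\ge5$, there are a set $\mathcal X$ of $qM^2|V||\Sigma|$ rules and distributions $\mathcal H_0,\mathcal H_1,\dots,\mathcal H_q$ on subsets of $\mathcal X$ with the following properties.*

*(a) If Γ has value 1, there is a set $\mathcal X^*\subseteq\mathcal X$ such that, for each $a\in[q]$ and $S\sim\mathcal H_a$, with probability at least $1-2q/M$ the set $S\cap\mathcal X^*$ is nonempty and all its rules predict $a$.*

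*(b) Suppose Γ has value at most $M^{-13}$. Then for every ordering of $\mathcal X$ and every $a\in[q]$, the distributions of the first rule of $S$ under $\mathcal H_a$ and under $\mathcal H_0$ are within $2/M$ in total variation. An empty $S$ counts as a separate outcome.*

**Proof:** Let $k=M^2$. The rules are the tuples $(b,i,v,\xi)\in[q]\times[k]\times V\times\Sigma$, and such a rule predicts $b$. For $a\in\{0,\dots,q\}$, sample $S\sim\mathcal H_a$ as follows.

1. Choose $u\in U$ uniformly, and choose $k$ independent uniform edges $e_i=(u,v_i)$ at $u$.
2. For all $b\in[q]$ and $i\in[k]$, choose sets $Z_{b,i},W_{b,i}\subseteq\Sigma$. Each symbol lies in $Z_{b,i}$ independently with probability $1/M$, and in $W_{b,i}$ independently with probability $M^{-3}$. All these sets are independent, except that $Z_{b,1}=\dots=Z_{b,k}$ for every $b\ne a$.
3. Let $S$ consist of the rules $(b,i,v_i,\xi)$ with $\phi_{e_i}(\xi)\in Z_{b,i}$ or $\xi\in W_{b,i}$.

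For (a), let Λ satisfy every edge, and let $\mathcal X^*$ consist of all rules $(b,i,v,\Lambda(v))$. Note that $\phi_{e_i}(\Lambda(v_i))=\Lambda(u)$ for every $i$. For $b\ne a$, the set $S\cap\mathcal X^*$ contains a rule predicting $b$ with probability at most $1/M+kM^{-3}=2/M$. It contains no rule predicting $a$ with probability at most $(1-1/M)^k\le1/M$. A union bound gives (a).

For (b), fix the ordering and $a$, and let $\ell=M^4$. For each $i$ and $v$, consider the rules $(a,i,v,\xi)$ with $\xi\in\Sigma$. Call the first $\min(\ell,|\Sigma|)$ of them *leading*, and let $T_{i,v}\subseteq\Sigma$ be the set of their symbols. Given the edges of step 1, put $Q_i=\phi_{e_i}(T_{i,v_i})$.

**Claim:** The sets $Q_1,\dots,Q_k$ are pairwise disjoint with probability at least $1-1/M$.

**Proof of Claim:** Fix $i\ne j$ and label the game at random. Each $v$ takes a uniform symbol of $T_{i,v}$. Each $u$ independently picks a uniform edge $e'=(u,v')$ and takes the image under $\phi_{e'}$ of a uniform symbol of $T_{j,v'}$.

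A uniform edge, together with the edge picked at its endpoint in $U$, is distributed as $(e_i,e_j)$. So the expected fraction of satisfied edges is at least $\Pr[Q_i\cap Q_j\ne\emptyset]/\ell^2$. This fraction is at most $M^{-13}$. A union bound over pairs gives failure probability at most $k^2\ell^2M^{-13}=1/M$. □

We now couple $\mathcal H_a$ with $\mathcal H_0$. Use the same edges, the same sets $W_{b,i}$, and the same sets $Z_{b,i}$ for $b\ne a$. Let $Z$ be the common value of the sets $Z_{a,i}$ under $\mathcal H_0$.

If the $Q_i$ are not disjoint, draw the sets $Z_{a,i}$ for $\mathcal H_a$ afresh. If they are disjoint, let $Z_{a,i}$ agree with $Z$ on $Q_i$, and draw it afresh elsewhere. Disjointness makes these $k$ sets independent, as $\mathcal H_a$ requires.

In the disjoint case, the two samples contain the same leading rules and the same rules predicting annotations other than $a$. If $|\Sigma|\le\ell$, the samples are equal. Otherwise, every $W_{a,i}$ meets $T_{i,v_i}$, except with probability
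$$k(1-M^{-3})^\ell\le M^2e^{-M}\le1/M.$$
When they all do, each non-leading rule predicting $a$ in either sample is preceded by a leading rule present in both. The first rules of the two samples then coincide. Together with the claim, this proves (b). □

### 3.3 Completing the Reduction

Adding the rules of Lemma 4 to an α-input could push its happiness quotients below α. We therefore first create some slack.

Let $\mathcal J$ be an α-input with annotations $[q]$, and let $B=\lceil|\mathcal X|/\beta\rceil$. Replace each rule of $\mathcal J$ by $MB$ copies, divided into groups $1,\dots,M$ of $B$ copies each. To draw an instance of a new input $\mathcal J'$, draw $t$ from $\mathcal J$ and a uniform group number $c$. The new instance has annotation $A(t)$. It is covered by all copies of the rules in $\mathtt{Rules}_t$, except the group-$c$ copies of the incorrect ones.

The input $\mathcal J[\Gamma]$ is obtained from $\mathcal J'$ by also covering the instance with a fresh sample $S\sim\mathcal H_{A(t)}$.

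**Lemma 5** *The input $\mathcal J[\Gamma]$ is an α-input with the same frequency vector as $\mathcal J$. If Γ has value 1, then $\mathrm{opt}(\mathcal J[\Gamma])\ge1-2q/M$. If Γ has value at most $M^{-13}$, then $\mathrm{opt}(\mathcal J[\Gamma])\le\mathrm{opt}(\mathcal J)+3/M$.*

**Proof:** The frequencies are unchanged by construction. Suppose $t$ has $d^+$ correct and $d^-$ incorrect rules in $\mathcal J$. Then $d^+\ge1$ and $\beta d^+\ge\alpha d^-$. The new instance has at least $MBd^+$ correct rules and at most $(M-1)Bd^-+|\mathcal X|$ incorrect ones. Its happiness quotient is at least α because
$$\beta MBd^+\ge\alpha(M-1)Bd^-+\beta B\ge\alpha\big((M-1)Bd^-+|\mathcal X|\big).$$

If Γ has value 1, list $\mathcal X^*$ first and apply Lemma 4(a).

Next we bound $\mathrm{opt}(\mathcal J')$. Fix a list and an instance $t$ of $\mathcal J$. The earliest copy of any rule in $\mathtt{Rules}_t$ lies in group $c$ with probability $1/M$. Otherwise the omitted copies do not affect the outcome. By (F1), $\mathrm{opt}(\mathcal J')\le\mathrm{opt}(\mathcal J)+1/M$.

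Finally, suppose Γ has value at most $M^{-13}$, and fix a list for $\mathcal J[\Gamma]$. Given the instance of $\mathcal J'$, the outcome depends on $S$ only through the first rule of $S$. By Lemma 4(b), drawing $S$ from $\mathcal H_0$ instead changes the accuracy by at most $2/M$. After this change $S$ is independent of the instance of $\mathcal J'$. By (F3), the accuracy is then at most $\mathrm{opt}(\mathcal J')$. □

So every fixed example with a small optimum yields a hardness result.

**Theorem 2** *Fix any α-input $\mathcal J$ and any $\epsilon>0$. Given an α-input with the same frequency vector as $\mathcal J$, it is NP-hard to distinguish $\mathrm{opt}\ge1-\epsilon$ from $\mathrm{opt}\le\mathrm{opt}(\mathcal J)+\epsilon$.*

**Proof:** Take a constant integer $M\ge\max(5,3q/\epsilon)$ and apply the Fact with $\kappa=\lceil13\log_2M\rceil$. Then $k$ and $|\Sigma|$ are constants. Step 1 of the sampling has at most $|E|^k$ equally likely outcomes. All other random choices have a constant number of outcomes, with fixed rational probabilities. Hence $\mathcal J[\Gamma]$ can be written down as an unweighted input in deterministic polynomial time. Lemma 5 gives the gap. □

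**Proof of Theorem 1:** By Lemma 3, some fixed (α,σ)-input with at most $q$ annotations has optimum at most $\Phi(\alpha,\sigma)+\epsilon/2$. Apply Theorem 2 to it with $\epsilon/2$. □

The constructions lose only powers of $M$, so we can also let ε shrink with the size of the input.

**Theorem 3** *Fix $q\ge1/\sigma$ and $\gamma\in(0,1)$. Suppose a polynomial-time algorithm has ratio*
$$\Phi(\alpha,\sigma)+2^{-(\log(m+n))^{1-\gamma}}$$
*on all sufficiently large (α,σ)-inputs with at most $q$ annotations. Then every problem in NP has a bounded-error randomized quasi-polynomial-time algorithm.*

**Proof:** Choose an integer $c$ with $(c+1)(1-\gamma)<c$. Given a formula of size ν, let $M=2^{\lceil(\log\nu)^c\rceil}$ and apply the Fact with $\kappa=13\log_2M$. The input $\mathcal J_M[\Gamma]$ has $n\le2^{O((\log\nu)^{c+1})}$ rules. An instance with a given annotation can be sampled within the same bound on expected time.

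Let π be its frequency vector, which is constant. Let $m$ be the least integer that is at least $M^2n^2$ and makes every $\pi_am$ an integer. For each $a$, sample $\pi_am$ instances with annotation $a$, all independently. The result is always an (α,σ)-input.

By Hoeffding's inequality, sampling changes the accuracy of a fixed list by more than $1/M$ with probability at most $2e^{-2n^2}$. There are $n!$ lists. So with probability $1-o(1)$, the optimum is at least $1-O(1/M)$ if the formula is satisfiable, and at most $\Phi+O(1/M)$ if it is not.

Put $\epsilon=2^{-(\log(m+n))^{1-\gamma}}$. Since $\log(m+n)=O((\log\nu)^{c+1})$, the choice of $c$ gives $\epsilon M\to\infty$. For large ν we therefore have $(\Phi+\epsilon)(1-O(1/M))>\Phi+O(1/M)$. The accuracy of the algorithm's list then decides satisfiability. □

## 4 A Greedy Algorithm That Meets the Bound

### 4.1 Class-Weighted Precision Scoring

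We use the greedy framework of Chakravarthy et al. (2008). It repeatedly outputs a remaining rule of maximum score, and removes that rule and the instances it covers. Only the score changes.

Give each annotation $a$ a weight $w_a>0$, and give each rule the weight of the annotation it predicts. Writing $w(\cdot)$ for total weight, define
$$h_w(t)=\frac{w(\mathtt{Rules}_t^+)}{w(\mathtt{Rules}_t)}.$$
Let $\mathtt{Inst}_R^+$ and $\mathtt{Inst}_R^-$ be the remaining instances that $R$ covers correctly and incorrectly. Put
$$\mathrm{Gain}_w(R)=\sum_{t\in\mathtt{Inst}_R^+}(1-h_w(t)),\qquad \mathrm{Loss}_w(R)=\sum_{t\in\mathtt{Inst}_R^-}h_w(t),$$
$$\mathrm{Score}_w(R)=\frac{\mathrm{Gain}_w(R)}{\mathrm{Gain}_w(R)+\mathrm{Loss}_w(R)}.$$
The score is 1/2 if both terms vanish.

Equal weights give the weighted precision score of Chakravarthy et al., and the next lemma is their Theorem 2 with weights inserted. It derandomizes the ordering in which each next rule is drawn with probability proportional to its weight (Luce, 1959).

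**Lemma 6** *If every instance is covered, the greedy algorithm with $\mathrm{Score}_w$ makes at least $\sum_th_w(t)$ instances happy.*

**Proof:** While an instance remains, all its covering rules remain, so $h_w(t)$ does not change. In any iteration, summing over the remaining rules and instances gives
$$\sum_Rw(R)\big(\mathrm{Gain}_w(R)-\mathrm{Loss}_w(R)\big)=\sum_t\Big(w(\mathtt{Rules}_t^+)(1-h_w(t))-w(\mathtt{Rules}_t^-)h_w(t)\Big)=0.$$
Hence some rule has score at least 1/2, and so does the chosen rule $R$. This means that
$$|\mathtt{Inst}_R^+|\ge\sum_{t\in\mathtt{Inst}_R^+\cup\mathtt{Inst}_R^-}h_w(t).$$
Each instance is removed exactly once, so summing over the iterations proves the lemma. □

### 4.2 Choosing the Weights

**Theorem 4** *A deterministic polynomial-time algorithm finds a list of accuracy at least Φ(α,σ) for every (α,σ)-input, with any number of annotations.*

**Proof:** Let annotation 1 be the most frequent, and let $r$ be the maximizer from Lemma 1. If $r=0$, list the rules predicting 1 first. Every instance with annotation 1 becomes happy, so the accuracy is at least $\sigma=f(0)$.

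Otherwise, set $w_1=1$ and $w_a=r$ for $a\ne1$. Every instance has at least ρ times as many correct rules as incorrect ones. If $A(t)=1$, its correct rules have weight 1 and its incorrect rules have weight $r$, so
$$h_w(t)\ge\frac{\rho}{\rho+r}.$$
If $A(t)\ne1$, its correct rules have weight $r$ and its incorrect rules have weight at most 1, so
$$h_w(t)\ge\frac{\rho r}{1+\rho r}.$$
The first bound is at least the second, and it applies to at least a σ fraction of the instances. By Lemma 6, the accuracy is at least $f(r)=\Phi(\alpha,\sigma)$.

The number $r$ lies in the fixed field $\mathbb Q(\lambda)$, which has degree at most 2. Scores can therefore be compared exactly in polynomial time. □

**Corollary 1** *Assume P ≠ NP. The best constant ratio achievable in polynomial time is*

* *Φ(α,σ) on (α,σ)-inputs;*
* *max(α, 1/q) for α-MaxDL with at most $q$ annotations, for each fixed $q\ge2$;*
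* *α for α-MaxDL with no restriction on the annotations.*

**Proof:** The first statement combines Theorems 1 and 4. For the second, apply the same theorems with $\sigma=1/q$. Some annotation always has this frequency, and $\Phi(\alpha,1/q)=\max(\alpha,1/q)$. For the third, the hardness follows by taking $q\ge1/\alpha$, and Lemma 6 with equal weights gives the algorithm. □

## 5 Comparison with the Earlier Scoring Functions

In this section, we show that none of the three earlier scores can replace $\mathrm{Score}_w$ in Theorem 4.

**Setup:** The *simple precision* of a rule is the fraction of its covered instances that it covers correctly. *Weighted precision* is $\mathrm{Score}_w$ with equal weights. *Refined weighted precision* uses the same formulas, with each rule weighted by its simple precision.

**Proposition 1** *For every $\epsilon>0$ there is an (α,σ)-input with two annotations and $\mathrm{opt}\ge1-\epsilon$ on which the greedy algorithm has accuracy at most $\max(\alpha,\sigma)+\epsilon$ under each of these three scores.*

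**Proof:** Choose rationals with
$$\max(\alpha,\sigma)<\alpha'<\sigma'<\min\big(1,\max(\alpha,\sigma)+\epsilon\big),$$
and write $\alpha'=c/(c+d)$ with positive integers $c,d$. For a suitable large $m$, take $m_1=\sigma'm$ instances with annotation 1 and $m_2=m-m_1$ with annotation 2.

For each annotation $a$, consider every set of $c$ instances with annotation $a$ and $d$ instances with the other annotation. Create a rule that covers this set and predicts $a$. Copy these rules evenly so that each annotation is predicted by exactly $B$ of them. An instance with annotation $a$ then has $Bc/m_a$ correct and $Bd/m_a$ incorrect rules. Finally, add one default rule predicting 1.

The default rule has simple precision $\sigma'$, and every other rule has simple precision $\alpha'$. As $B\to\infty$, the ordinary and refined happiness quotients all tend to $\alpha'$. So for large $B$ this is an (α,σ)-input. Under both weighted scores, the score of each non-default rule tends to 1/2. The score of the default rule tends to
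$$\frac{\sigma'(1-\alpha')}{\sigma'(1-\alpha')+(1-\sigma')\alpha'}>\frac12 .$$
For large $B$, all three scores therefore choose the default rule first, and the accuracy is $\sigma'$.

For a good list, fix $d$ instances with annotation 2. First list the rules predicting 1 that err exactly on these instances. They cover every instance with annotation 1. Then list the rules predicting 2. The accuracy is $1-d/m$, which is at least $1-\epsilon$ for large $m$. □

**Results:** Table 1 evaluates the bounds for some parameter values.

| α | σ | Earlier scores (at most) | Φ(α,σ) |
|---|---|---|---|
| 0.80 | 0.50 | 80.00 | 80.00 |
| 0.80 | 0.80 | 80.00 | **85.33** |
| 0.90 | 0.80 | 90.00 | **92.25** |
| 0.90 | 0.90 | 90.00 | **94.50** |
| 0.95 | 31/32 | 96.88 | **98.44** |

Table 1: Worst-case accuracies (in %) on (α,σ)-inputs

## 6 Conclusions

Assuming P ≠ NP, we determined the best constant ratio for α-MaxDL, for every fixed number of annotations and every fixed rational lower bound on the frequency of the largest class. The guarantee of Chakravarthy et al. is optimal when nothing else is known. When the share of the largest class is known, one extra weight in their scoring function gives all the worst-case improvement that is possible.

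The appendix characterizes the best ratio when the whole frequency vector is prescribed. We do not have a general closed form for it when α and all the frequencies are below 1/2.

## A Approximation Ratios for Prescribed Class Frequencies

Fix a rational frequency vector π with $q\ge2$ positive entries. Let $\Psi(\alpha,\pi)$ be the infimum of opt over all α-inputs with frequency vector π. This is the accuracy that can be guaranteed with unlimited computation. We show that it is also the best polynomial-time ratio, unless P = NP.

**Theorem 5** *The following hold for α-inputs with frequency vector π.*

*(a) A deterministic polynomial-time algorithm finds a list of accuracy at least $\Psi(\alpha,\pi)$.*

*(b) For every fixed $\epsilon>0$, it is NP-hard to distinguish $\mathrm{opt}\ge1-\epsilon$ from $\mathrm{opt}\le\Psi(\alpha,\pi)+\epsilon$.*

*(c) Let $\sigma=\max_a\pi_a$. If $\alpha\ge1/2$ or $\sigma\ge1/2$, then $\Psi(\alpha,\pi)=\Phi(\alpha,\sigma)$.*

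**Proof:** For (a), let $\mathcal I$ be the input. Let ψ be a uniformly random permutation of the rules that preserves predicted annotations. The distribution of $(A(t),\psi(\mathtt{Rules}_t))$ defines an α-input with frequency vector π. So some list $L$ has accuracy at least Ψ on it. Equivalently, the random list $\psi^{-1}(L)$ has expected accuracy at least Ψ on $\mathcal I$.

This expectation depends only on the sequence of annotations predicted along $L$, and we can find the best sequence directly. Let $n_b$ be the number of rules predicting $b$, and let $d_b(t)$ of them cover $t$. Suppose that $i_b$ random rules predicting $b$ have been placed, for each $b$. Then $t$ is still uncovered with probability
$$p_t(\mathbf i)=\prod_b\binom{n_b-d_b(t)}{i_b}\Big/\binom{n_b}{i_b}.$$
Placing next a random rule predicting $a$ makes
$$\sum_{t:A(t)=a}\big(p_t(\mathbf i)-p_t(\mathbf i+\mathbf e_a)\big)$$
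instances happy in expectation, where $\mathbf e_a$ is the $a$-th unit vector. The best sequence is therefore a longest path in a directed acyclic grid with at most $(n+1)^q$ vertices.

Given this sequence, fill its positions from left to right. At each position, choose an unused rule with the required annotation that maximizes the conditional expected accuracy. The same formulas, applied to the remaining rules and instances, compute this quantity. The expectation never decreases, which proves (a).

For (b), fix an α-input with frequency vector π and optimum at most $\Psi+\epsilon/2$. Apply Theorem 2 to it with $\epsilon/2$.

For (c), Theorem 4 gives $\Psi\ge\Phi(\alpha,\sigma)$. For the reverse inequality, let $\sigma_0=\max(\sigma,1/2)$. The hypothesis gives $\Phi(\alpha,\sigma_0)=\Phi(\alpha,\sigma)$.

We write π as a rational convex combination of vectors whose two nonzero entries are $\sigma_0$ and $1-\sigma_0$. If $\sigma\ge1/2$, pair a most frequent annotation with each other annotation $b$, using weight $\pi_b/(1-\sigma)$. If $\sigma<1/2$, lay out the annotations as arcs of lengths $\pi_a$ on a circle of length 1. Then pair the annotations of a uniformly random point and its antipode, which are different.

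For each pair, take a separate copy of the two-annotation input $\mathcal J_M$ that Lemma 3 gives for $(\alpha,\sigma_0)$, and rename its annotations accordingly. Mix these inputs with the weights of the combination. The result is an α-input with frequency vector π and optimum at most $\Phi(\alpha,\sigma)+O(1/M)$. Letting $M\to\infty$ proves (c). □
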